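\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=31mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\mc}[1]{\mathcal{#1}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\spa}{span}

\newtheorem{thm}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{prp}{Proposition}
\newtheorem{rmk}{Remark}
\newtheorem{exm}{Example}

\title{Conditioning and breakdown of canonical bases\\ for parameter-dependent eigenspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
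\maketitle

\begin{abstract}
The collocation method of Grubi\v{s}i\'c, Hakula and Laaksonen represents an isolated eigenspace of an affine-parametric elliptic operator by a canonical basis, obtained by projecting the eigenvectors of a reference operator. We determine how far from the reference operator this remains a basis. Let $K<1$ bound the perturbation relative to the reference form. If the eigenvalues of interest are separated from the others by a ratio $G$ for all parameters, the worst-case rotation of the eigenspace is exactly $\min\{\pi/2,C(G)\artanh K\}$, with $C(G)$ explicit. If the ratio is known only at the reference point and exceeds $(1+K)/(1-K)$, the worst-case rotation is given exactly by a conformal map between two Bernstein ellipses. For eigenspaces with isolation parameter $\delta$, the threshold value of $\artanh K$ for breakdown is asymptotic to $\delta$ as $\delta\to0$ and to $\frac{\pi^2}{4}\sqrt{\delta}$ as $\delta\to\infty$. Worst cases are taken over all abstract affine families and all finite index sets, and are approached by real symmetric matrices.
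\end{abstract}

\section{Introduction}

Sparse polynomial methods for parametric eigenvalue problems need a quantity that is analytic in the parameters. For a simple eigenvalue the eigenvector will do \cite{AS}. For a cluster with crossings, Grubi\v{s}i\'c, Hakula and Laaksonen \cite{GHL} showed that the spectral projection $P_J(y)$ is analytic as long as the cluster is isolated. They proposed to interpolate the \emph{canonical basis} $P_J(y)u_i(0)$, $i\in J$, where the $u_i(0)$ are eigenvectors at the reference parameter. A related local construction appears in \cite{DE}.

The interpolated vectors determine the eigenspace only where they are linearly independent. In \cite[Section 2.3]{GHL} their condition number is said to be uniformly bounded as a consequence of spectral separation. Isolation alone does not give such a bound.

\begin{exm}[A vanishing canonical vector]\label{ex:intro}
For $y\in[-1,1]$ let
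\[
B(y)=\begin{pmatrix}3+2y&-y&0\\-y&5&y-1\\0&y-1&5-2y\end{pmatrix}.
\]
Here $B(0)\ge3$ and $\|B(1)-B(0)\|=\sqrt6<3$. At $y=0$ and $y=1$ the eigenvalues are $3,4,6$. For all other $y$ the matrix is unreduced tridiagonal and so has simple eigenvalues. By compactness the lowest eigenspace is isolated. It is spanned by the first unit vector at $y=0$ and by the third at $y=1$, so the canonical vector vanishes at $y=1$.
\end{exm}

The issue is how far an eigenspace can rotate. For spectral sets separated by one or two gaps, sharp estimates go back to Davis and Kahan \cite{DK}, and form perturbations are treated in \cite{GV}. The framework of \cite{GHL} allows any finite index set, so the two parts of the spectrum may interlace. In that case, estimates that are linear in the perturbation were given by Bhatia, Davis and McIntosh \cite{BDM} and, for relative perturbations, by Li \cite{Li}. Kostrykin, Makarov and Motovilov \cite{KMM} asked whether a bounded perturbation smaller than half the gap can cause a rotation by a right angle. Adding up local estimates along a path \cite{MS,AM,See} excludes this up to $0.4548\ldots$ times the gap. We are not aware of an exact bound for form perturbations of interlacing spectra, or of a sharp threshold for the breakdown of the canonical basis.

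We prove three results for the class of \cite{GHL}, in which the perturbation is at most $K<1$ times the reference form. Put $\ell=\artanh K$. First, suppose that for all parameters the eigenvalues inside and outside the cluster differ by a factor of at least $G>1$. Then the rotation is at most $C(G)\ell$, where
\begin{equation}\label{eq:C}
C(G)=\frac2\pi\sum_{k=1,3,5,\ldots}\frac{1}{k\sinh(\frac k2\log G)},
\end{equation}
and every smaller angle up to $\pi/2$ occurs (Theorem~\ref{thm:uniform}). Second, suppose that the factor $G$ is known only at the reference point and that $G>e^{2\ell}$. We find the exact worst-case rotation, which is expressed through elliptic functions. The condition number is then below $\sqrt2$ (Theorem~\ref{thm:reference}). Third, for the isolation parameter $\delta$ of \cite{GHL}, the threshold value of $\ell$ for breakdown is $(1+o(1))\delta$ for small $\delta$ and $\frac{\pi^2}4\sqrt\delta+O(\delta^{1/6})$ for large $\delta$ (Theorem~\ref{thm:threshold}). No value of $\delta$ rules out breakdown by itself, even for the lowest eigenvalue. Sharpness always refers to the whole abstract class, with no bound on the size of the cluster.

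Section~\ref{sec:problem} fixes the setting. Section~\ref{sec:rotation} contains the basic upper bounds, and Section~\ref{sec:examples} the examples that match them. The isolation parameter is studied in Section~\ref{sec:isolated}, and Section~\ref{sec:conclusions} lists what remains open.

\section{Problem formulation}\label{sec:problem}

\subsection{Admissible families and canonical bases}

Let $V\subset H$ be real separable Hilbert spaces, possibly of finite dimension, with dense and compact embedding. Let $b_0,b_1,\ldots$ be continuous symmetric forms on $V$, with $b_0$ coercive. We write $b(v)$ for $b(v,v)$. The family
\[
b(y;\cdot,\cdot)=b_0+\sum_{m\ge1}y_mb_m,\qquad y\in\Gamma=[-1,1]^\infty,
\]
is called \emph{admissible of size $\ell>0$} if
\begin{equation}\label{eq:adm}
|b_m(v)|\le\kappa_mb_0(v)\quad\forall v\in V,\qquad \sum_{m\ge1}\kappa_m\le K:=\tanh\ell .
\end{equation}

\begin{rmk}
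The assumptions of \cite{GHL} imply \eqref{eq:adm} with $K=\|\kappa\|_{\ell^1}$. Our examples will be matrix families $B_0+yB_1$. They satisfy the assumptions of \cite{GHL} for any prescribed positive sequence $\kappa$ with sum $K$: give $V$ the norm $b_0^{1/2}$ and split $B_1$ into the pieces $(\kappa_m/K)B_1$. Adding a constant diagonal block with large entries tending to infinity makes them infinite-dimensional.
\end{rmk}

Let $\mu_1(y)\le\mu_2(y)\le\ldots$ be the eigenvalues and $u_i(y)$ corresponding $H$-orthonormal eigenvectors. For a finite index set $J$ let $P_J(y)$ be the orthogonal projection onto $U_J(y)=\spa\{u_i(y)\}_{i\in J}$. We write $U_S$ if $J=\{1,\ldots,S\}$.

Two subsets of $(0,\infty)$ are called \emph{$G$-separated} if $|\log(\lambda/\mu)|\ge\log G$ for all $\lambda$ in the first and $\mu$ in the second. We say that $U_J$ is $G$-separated at $y$ if $\{\mu_i(y)\}_{i\in J}$ and $\{\mu_j(y)\}_{j\notin J}$ are. As in \cite{GHL}, $U_J$ is \emph{isolated with parameter $\delta>0$} if
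\[
|\mu_i(y)-\mu_j(y)|\ge\delta\max_{k\in J}\mu_k(y)\qquad\forall i\in J,\ j\notin J,\ y\in\Gamma.
\]
This implies $(1+\delta)$-separation at every $y$, and for $U_S$ the two notions agree.

For orthogonal projections put $\theta(P,Q)=\arcsin\|P-Q\|$ and $P^\perp=1-P$. We use the standard facts that $\|P-Q\|=\max\{\|Q^\perp P\|,\|QP^\perp\|\}$ and that $\theta$ is a metric \cite[Lemma 2.15]{AM}. For equal finite ranks, $\theta$ is the largest principal angle between the ranges. Set
\[
\theta_J(y)=\theta(P_J(0),P_J(y)).
\]
The smallest singular value of the matrix $\{(u_i(0),u_j(y))_H\}_{i,j\in J}$ is $\cos\theta_J(y)$. Thus the canonical basis has condition number $1/\cos\theta_J(y)$ in the sense of \cite{GHL}. It \emph{breaks down}, meaning that its vectors become linearly dependent, exactly when $\theta_J(y)=\pi/2$.

\subsection{Reduction to pencils}\label{sec:pencils}

By a \emph{pencil} we mean a family of forms
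\[
c(\tau)=e^{\tau}c_++e^{-\tau}c_-,\qquad\tau\in\R,
\]
with $c_\pm\ge0$ and $c(0)$ coercive. Translates of pencils are pencils, and
\begin{equation}\label{eq:harnack}
e^{-|h|}c(\tau)\le c(\tau+h)\le e^{|h|}c(\tau).
\end{equation}
Given an admissible family and $y\in\Gamma$, take $2c_\pm=b_0\pm K^{-1}\sum_m y_mb_m$. Then $c(\tau)=\cosh\tau\;b(ty)$ with $tK=\tanh\tau$, so the segment from $0$ to $y$ corresponds to $0\le\tau\le\ell$. Conversely, a pencil restricted to $[\tau_0-\ell,\tau_0+\ell]$ is, up to a scalar factor and reparametrization, an admissible one-parameter family of size $\ell$ with reference point $\tau_0$. Scalar factors do not affect eigenspaces, separation or isolation.

\subsection{Bernstein ellipses}

For $G>1$ write $D=\log G$ and let $\mc S=\{z:|\Im z|<D/2\}$. Both $\cos$ and $\sin$ map this strip onto the interior $\mc E_G$ of the ellipse with foci $\pm1$ and semiaxes $\cosh(D/2)$, $\sinh(D/2)$. Let $\varphi_G$ map $\mc E_G$ conformally onto the unit disc, with $\varphi_G(0)=0$ and $\varphi_G'(0)>0$. It is odd, commutes with conjugation and extends continuously to the boundary. For $R,G>1$ define
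\[
\psi=\varphi_R^{-1}\circ\varphi_G:\mc E_G\to\mc E_R,\qquad s(R,G)=\psi(1).
\]
So $s$ is the image of a focus under the conformal map between two confocal ellipses. Explicitly,
\[
\varphi_G(z)=\sqrt k\,\sn\Big(\frac{2\mathbf K(k)}{\pi}\arcsin z;\,k\Big),
\]
where $k$ is the elliptic modulus with nome $G^{-2}$ \cite[Chapter VI]{Neh}. In particular $s$ is continuous. If $R<G$, the Schwarz lemma for $\varphi_G\circ\varphi_R^{-1}$ gives $\varphi_G(1)<\varphi_R(1)$, and hence $s(R,G)<1$.

We also need the function
\[
\omega(z)=\frac2\pi\artanh\varphi_G(\sin z),\qquad z\in\mc S .
\]
It is odd and real on $\R$, and it satisfies $\omega(z+\pi)=-\omega(z)$ and $|\Im\omega|<1/2$. Its boundary values obey
\begin{equation}\label{eq:omega}
\Im\omega(t-\iu D/2)=-\tfrac12\sgn\cos t .
\end{equation}
Comparing Fourier coefficients in \eqref{eq:omega} gives
\[
\omega(z)=\frac2\pi\sum_{k=1,3,5,\ldots}\frac{(-1)^{(k-1)/2}\sin kz}{k\sinh(kD/2)}.
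\]
Therefore the constant \eqref{eq:C} satisfies
\begin{equation}\label{eq:Cprops}
C(G)=\max_\R\omega=\frac2\pi\artanh\varphi_G(1),\qquad C(G)\le\frac{\pi}{2\log G}.
\end{equation}
Finally, $\mc E_R$ lies in the strip $|\Im z|<a:=\sinh(\frac12\log R)$. The Schwarz lemma for $\tanh(\frac{\pi}{4a}\varphi_R^{-1})$ at the point $\varphi_G(1)$ yields
\begin{equation}\label{eq:linear}
s(R,G)\le2\sinh(\tfrac12\log R)\,C(G).
\end{equation}

\section{Rotation of separated eigenspaces}\label{sec:rotation}

In this section and the next, Hilbert spaces are complexified. A \emph{positive} operator is a self-adjoint, nonnegative and injective one. Two-sided inequalities between positive operators are meant for their forms, on a common form domain.

\subsection{Two comparable operators}

We begin with an inequality of the Bohr--Favard--Akhiezer type (compare \cite{Ach}), in which the constraint is an ellipse. The proof uses the Sturm--Hurwitz theorem: a nonzero continuous real periodic function without harmonics of order less than $n$ changes sign at least $2n$ times per period (see \cite[Section 1]{EN}).

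\begin{lmm}\label{lmm:bohr}
Let $h$ be a real trigonometric polynomial of period $2\pi n$ whose frequencies all have modulus at least $1$. If $h(t-\iu D/2)\in\overline{\mc E_R}$ for all $t\in\R$, then $h\le s(R,G)$ on $\R$.
\end{lmm}

\begin{proof}
Let $F(z)=\psi(\cos z)$. This function maps $\partial\mc S$ into $\partial\mc E_R$ and has exactly $2n$ zeros in the annulus $\mc S/2\pi n\Z$. Moreover $F(0)=s$, $F'(0)=0$ and $F(z+\pi)=-F(z)$.

Suppose that $\max_\R h>s$. After a translation the maximum is attained at $0$. Put $\lambda=s/h(0)<1$ and $f=F-\lambda h$. By symmetry $h$ maps both boundary lines into $\overline{\mc E_R}$, so $F-\lambda'h$ has no zero on $\partial\mc S$ for $0\le\lambda'\le\lambda$. By the argument principle $f$ has exactly $2n$ zeros in the annulus, counted with multiplicity.

On the other hand, $f$ is real on $\R$ and has no frequency in $(-1,1)$. It therefore changes sign at $2n$ or more distinct points of a period. Since also $f(0)=f'(0)=0$, it has more than $2n$ zeros with multiplicity. This is a contradiction.
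\end{proof}

\begin{prp}\label{prp:sin}
Let $R,G>1$ and let $A,B$ be positive operators with $R^{-1}A\le B\le RA$. If the Borel sets $\Delta,\Delta'\subset(0,\infty)$ are $G$-separated, then
\[
\|1_\Delta(A)1_{\Delta'}(B)\|\le s(R,G).
\]
\end{prp}

\begin{proof}
It suffices to show that $\Re(w,v)\le s(R,G)$ for unit vectors $v\in\ran1_\Delta(A)$ and $w\in\ran1_{\Delta'}(B)$ whose spectral supports are compact in $(0,\infty)$. Round the operators by setting $A_n=G^{\lfloor nD^{-1}\log A\rfloor/n}$, and define $B_n$ likewise. Then $R_n^{-1}A_n\le B_n\le R_nA_n$ with $R_n=RG^{1/n}$. Put
\[
v_t=A_n^{\iu t/D}v,\qquad w_t=B_n^{\iu t/D}w,\qquad h(t)=\tfrac12\big[(w_t,v_t)+(v_t,w_t)\big].
\]
This $h$ is a real trigonometric polynomial of period $2\pi n$. Its frequencies have modulus at least $1$, because $|\alpha-\beta|\ge n$ implies $|\lfloor\alpha\rfloor-\lfloor\beta\rfloor|\ge n$.

Let $Z$ be the closure of $B_n^{1/2}A_n^{-1/2}$, so that $\|Z^{\pm1}\|\le R_n^{1/2}$. Write $Z^*=UM$ with $U$ unitary and $R_n^{-1/2}\le M\le R_n^{1/2}$. Then $Z^{-1}=UM^{-1}$ with the same $U$, and
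\begin{align*}
2h(t-\iu D/2)&=(B_n^{1/2}w_t,A_n^{-1/2}v_t)+(A_n^{1/2}v_t,B_n^{-1/2}w_t)\\
&=(UMw_t,v_t)+\overline{(UM^{-1}w_t,v_t)} .
\end{align*}
For $|\zeta|=1$ it follows that
\[
\Re\big(\zeta h(t-\iu D/2)\big)\le\tfrac12\|\zeta M+\bar\zeta M^{-1}\|\le\tfrac12\big(R_n+R_n^{-1}+2\Re\zeta^2\big)^{1/2}.
\]
The right-hand side is the support function of $\mc E_{R_n}$. Lemma~\ref{lmm:bohr} thus gives $\Re(w,v)=h(0)\le s(R_n,G)$. Now let $n\to\infty$.
\end{proof}

\subsection{Separation for the reference operator only}

The next proof combines Proposition~\ref{prp:sin} with the reflection argument of Davis and Kahan \cite{DK}.

\begin{prp}\label{prp:sin2}
Let $A,B$ be positive with $(1-K)A\le B\le(1+K)A$, where $0<K<1$ and $R:=\frac{1+K}{1-K}<G$. Put $I=[1-K,1+K]$. Suppose that $\spec A\setminus\{0\}$ is the union of two $G$-separated sets $\Delta,\Delta'$. Then $\spec B\subset I\cdot\spec A$, and the projections $P=1_\Delta(A)$ and $Q=1_{I\cdot\Delta}(B)$ satisfy
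\[
\theta(P,Q)\le\theta_*(R,G):=\tfrac12\arcsin s(R,G)<\pi/4 .
\]
\end{prp}

\begin{proof}
In the sense of forms, $B=A^{1/2}(1+X)A^{1/2}$ with $\|X\|\le K$. If $\mu>0$ lies outside $I\cdot\spec A$, then $Y=A^{1/2}|A-\mu|^{-1/2}$ satisfies $K\|Y\|^2<1$. Hence
\[
B-\mu=|A-\mu|^{1/2}\big(\sgn(A-\mu)+YXY\big)|A-\mu|^{1/2}
\]
is invertible, which proves the inclusion.

For $0\le t\le1$ define $B_t$ and $Q_t$ with $tX$ in place of $X$. The sets $I\cdot\Delta$ and $I\cdot\Delta'$ are $G/R$-separated, so $Q_t$ is norm continuous by Proposition~\ref{prp:sin} and \eqref{eq:linear}. The reflection $\Sigma=2Q_t-1$ preserves the form of $B_t$, and therefore $R^{-1}A\le\Sigma A\Sigma\le RA$. Proposition~\ref{prp:sin} for the pair $A$, $\Sigma A\Sigma$ gives
\[
2\|P^\perp Q_tP\|=\|P^\perp\Sigma P\Sigma\|\le s(R,G).
\]
For $M_t=PQ_t^\perp P$ this says that $4M_t(1-M_t)\le\sin^22\theta_*$. The number $\|M_t\|=\|Q_t^\perp P\|^2$ lies in the spectrum of $M_t$, so it avoids the interval $(\sin^2\theta_*,\cos^2\theta_*)$. It is continuous in $t$ and vanishes at $t=0$. Thus $\|Q^\perp P\|\le\sin\theta_*$. Exchanging $\Delta$ and $\Delta'$ gives the same bound for $\|QP^\perp\|$.
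\end{proof}

\begin{rmk}
The bounded perturbations of \cite{KMM} correspond to the degenerate limit $R,G\to1$. Indeed, after a large shift of a bounded operator, a perturbation smaller than half the gap satisfies $R<G$. Our concern is the full dependence on $R$ and $G$. It cannot be recovered by applying an estimate for bounded perturbations to $\log A$ and $\log B$. Such an estimate sees only $\log R/\log G$, whereas \eqref{eq:C} and \eqref{eq:linear} show that $s(\sqrt G,G)\to0$ as $G\to\infty$.
\end{rmk}

\section{Extremal examples}\label{sec:examples}

We first construct extremal operators on the circle and then cut them down to matrices.

\subsection{A model on the circle}

In $L^2(\R/2\pi\Z)$ with normalized measure let $e_j(t)=e^{\iu jt}$, $j\in\Z$, and define
\[
Ne_j=je_j,\qquad A=G^N,\qquad\Pi e_j=(-1)^je_j,\qquad\chi_ne_j=(1-|j|/n)_+e_j .
\]
Thus $\Pi f=f(\cdot+\pi)$. Let $H_n=\spa\{e_j:|j|<n\}$. If $w$ is bounded, holomorphic and $2\pi$-periodic in $\mc S$, then multiplication by $w$ preserves the domain of $A^{1/2}$, and
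\begin{equation}\label{eq:mult}
A^{1/2}(wf)=w(\cdot-\iu D/2)\,A^{1/2}f .
\end{equation}
This follows from Cauchy's theorem for trigonometric polynomials $f$, and by closure in general.

For self-adjoint $X$ with $\|X\|<1$, let $\mc B(X)$ be the positive operator of the form $((1+X)A^{1/2}f,A^{1/2}f)$. We set
\[
\mc L_D(X)=D^{-1}\log\mc B(X)\quad(D>0),\qquad\mc L_0(X)=N+X .
\]
The case $D=0$, in which any bounded self-adjoint $X$ is allowed, is needed only in Section~\ref{sec:isolated}. In both cases
\begin{equation}\label{eq:cov}
e^{-\iu jt}\mc L_D(X)e^{\iu jt}=\mc L_D(e^{-\iu jt}Xe^{\iu jt})+j,\qquad j\in\Z.
\end{equation}

\begin{lmm}\label{lmm:conv}
The operator $\mc L_D(X)$ has compact resolvent. If $X_n\to X$ strongly, with $\sup_n\|X_n\|<1$ when $D>0$, then $\mc L_D(X_n)\to\mc L_D(X)$ in the norm resolvent sense.
\end{lmm}

\begin{proof}
For $D=0$ use the second resolvent identity and the compactness of $(N+\iu)^{-1}$. For $D>0$ we have
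\[
(\mc B(X')+1)^{-1}-(\mc B(X)+1)^{-1}=Y(X')^*(X-X')Y(X),
\]
where
\[
Y(X)=A^{1/2}(\mc B(X)+1)^{-1}=\big(1+A(A+1)^{-1}X\big)^{-1}A^{1/2}(A+1)^{-1}.
\]
The operator $A^{1/2}(A+1)^{-1}$ is compact. Taking $X'=0$ shows that the spectrum of $\mc B(X)$ in $(0,\infty)$ is discrete. Taking $X'=X_n$ shows that $(\mc B(X_n)+1)^{-1}$ converges in norm. Finally, $(\mc L_D+\iu)^{-1}$ is obtained from $(\mc B+1)^{-1}$ by applying a continuous function on $[0,1]$ that vanishes at both endpoints.
\end{proof}

\subsection{Separation for all parameters}

Let $T$ be multiplication by $\sgn\cos t$. Its matrix in the basis $(e_j)$ is real and symmetric, and $\Pi T\Pi=-T$. The perturbation $kT$ moves the eigenvectors but preserves all gaps:
\begin{equation}\label{eq:iso}
\mc L_D(kT)=e^{-\iu\phi_k}Ne^{\iu\phi_k}+a_k .
\end{equation}
For $D=0$ this holds with $\phi_k(t)=k\arcsin(\sin t)$ and $a_k=0$, since $N=-\iu\,d/dt$. For $D>0$ and $k=\tanh\tau$ it holds with $\phi_k=\tau\omega$ and $a_k=-D^{-1}\log\cosh\tau$. To see this, apply \eqref{eq:mult} to $e^{\pm\iu\tau\omega}$ and note that, by \eqref{eq:omega},
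\[
|e^{\iu\tau\omega(t-\iu D/2)}|^2=e^{\tau\sgn\cos t}=\cosh\tau\,(1+k\sgn\cos t).
\]

An abrupt truncation could place eigenvalues in the gaps, so we use $T_n=\chi_nT\chi_n$. The space $H_n$ reduces $\mc L_D(kT_n)$. Number the eigenvalues on $H_n$ increasingly by $j=-n+1,\ldots,n-1$. When they are simple, let $Q_n(k)$ be the projection onto the eigenvectors with even $j$.

\begin{lmm}\label{lmm:trunc}
Let $0<k_*\le k_1$, with $k_1<1$ if $D>0$, and let $0<\varepsilon<1$. Let $0<\vartheta\le\pi/2$ satisfy $\vartheta<2\max\phi_{k_*}$. For all large $n$ the following hold.
\begin{enumerate}
\item[(a)] For $|k|\le k_1$ the eigenvalues of $\mc L_D(kT_n)$ are simple and at least $1-\varepsilon$ apart.
\item[(b)] There is $k_0\in(0,k_*)$ with $\theta(Q_n(-k_0),Q_n(k_0))=\vartheta$.
\end{enumerate}
\end{lmm}

\begin{proof}
(a) Suppose that for infinitely many $n$ there is $k^{(n)}\in[-k_1,k_1]$ for which two eigenvalues, counted with multiplicity, are closer than $1-\varepsilon$. By \eqref{eq:cov} we may move them into $[0,2]$ at the cost of translating the diagonal of $\chi_n$. Neighbouring entries of this diagonal differ by at most $1/n$. Along a subsequence the translates therefore converge strongly to a scalar $\chi\in[0,1]$, and $k^{(n)}\to k$. By Lemma~\ref{lmm:conv}, $\mc L_D(k\chi^2T)$ has two eigenvalues at distance at most $1-\varepsilon$. This contradicts \eqref{eq:iso}.

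(b) By Lemma~\ref{lmm:conv} and compactness, the resolvents of $\mc L_D(kT_n)$ converge uniformly in $|k|\le k_1$. Fix $j$. For large $n$ and all such $k$, exactly one eigenvalue lies within $1/2$ of $j+a_k$, and it lies within $1/4$. By continuity from $k=0$ it is the eigenvalue numbered $j$. Its eigenprojection thus converges to the projection onto $e^{-\iu\phi_k}e_j$.

Let $m_n(k)$ be the least eigenvalue of the compression of $\Pi$ to $\ran Q_n(k)$. It is continuous in $k$, and $m_n(0)=1$. For every trigonometric polynomial $f$ of norm one with only even frequencies, the preceding paragraph gives
\[
\limsup_{n\to\infty}m_n(k_*)\le(\Pi e^{-\iu\phi_{k_*}}f,e^{-\iu\phi_{k_*}}f)=\int\cos(2\phi_{k_*})|f|^2 .
\]
The continuous function $\phi_{k_*}$ vanishes at $0$ and exceeds $\vartheta/2$ somewhere. Hence $\cos2\phi_{k_*}(t_0)<\cos\vartheta$ for some $t_0$. Concentrating $f$ near $t_0$ and $t_0+\pi$ shows that $m_n(k_*)<\cos\vartheta$ for large $n$. So $m_n(k_0)=\cos\vartheta\ge0$ for some $k_0\in(0,k_*)$.

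The singular values of the compression are the cosines of the principal angles between $\ran Q_n(k_0)$ and its image under $\Pi$. This image is $\ran Q_n(-k_0)$, because $\Pi T_n\Pi=-T_n$.
\end{proof}

\begin{thm}\label{thm:uniform}
Let $G>1$ and $\ell>0$.
\begin{enumerate}
\item[(i)] If an eigenspace $U_J$ of an admissible family of size $\ell$ is $G$-separated at every $y\in\Gamma$, then $\theta_J(y)\le C(G)\ell$ on $\Gamma$.
\item[(ii)] For every $\vartheta\in(0,\pi/2]$ with $\vartheta<C(G)\ell$ there are such a family, consisting of real symmetric matrices, and such an eigenspace with $\theta_J(y)=\vartheta$ for some $y$.
\end{enumerate}
In particular, breakdown is impossible if $C(G)\ell<\pi/2$, and it occurs for some family if $C(G)\ell>\pi/2$.
\end{thm}

\begin{proof}
(i) Pass to the pencil of Section~\ref{sec:pencils} and divide $[0,\ell]$ into steps of length $h<D$. By \eqref{eq:harnack} and the min-max principle, the eigenvalues indexed by $J$ at one end of a step are $Ge^{-h}$-separated from the remaining eigenvalues at the other end. By Proposition~\ref{prp:sin} and \eqref{eq:linear}, the two projections differ in norm by at most $2\sinh(h/2)C(Ge^{-h})$. Add the angles and let $h\to0$.

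(ii) Choose $G'>G$ with $\vartheta<C(G')\ell$, and $\varepsilon>0$ with $(G')^{1-\varepsilon}\ge G$. Apply Lemma~\ref{lmm:trunc} to the model built from $G'$, with $k_*=\tanh(\ell/2)$ and $k_1=\tanh(3\ell/2)$. This is allowed because $2\max\phi_{k_*}=C(G')\ell$. Write $k_0=\tanh\tau_0$, so that $0<\tau_0<\ell/2$. On $H_n$ consider the pencil of real matrices
\[
\cosh\tau\;\mc B(\tanh\tau\;T_n)=A^{1/2}\Big(e^\tau\,\frac{1+T_n}2+e^{-\tau}\,\frac{1-T_n}2\Big)A^{1/2}.
\]
Restrict it to the interval $|\tau+\tau_0|\le\ell$, which contains $\tau_0$ and lies in $[-3\ell/2,3\ell/2]$. Let $J$ consist of the eigenvalues with even $j$. Part (a) of the lemma gives the separation and part (b) the angle.
\end{proof}

\subsection{Separation at the reference point}

For $U_S$ and $G=\mu_{S+1}(0)/\mu_S(0)$, the condition $R<G$ below is exactly the isolation criterion of \cite[Corollary 1]{GHL}. That criterion is the one checked in the numerical experiments of \cite{GHL}, so the upper bound applies to them.

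\begin{thm}\label{thm:reference}
Let $\ell>0$ and $R=e^{2\ell}=\frac{1+K}{1-K}<G$. Consider all admissible families of size $\ell$ and all finite $J$ such that $U_J$ is $G$-separated at $y=0$. The supremum of $\theta_J(y)$ over these and over $y\in\Gamma$ equals
\[
\theta_*(R,G)=\tfrac12\arcsin\varphi_R^{-1}(\varphi_G(1)).
\]
It is approached by real symmetric matrices. Hence the best possible bound for the condition number of the canonical basis is $1/\cos\theta_*(R,G)<\sqrt2$.
\end{thm}

\begin{proof}
By the min-max principle $\mu_i(y)\in I\cdot\mu_i(0)$, so the upper bound is Proposition~\ref{prp:sin2}. For the lower bound we build a reflection from the extremal function $F=\psi\circ\cos$ of Lemma~\ref{lmm:bohr}.

\emph{Step 1: completing $F$ to a unit vector.} Since $\psi(1)<1$, there is $\eta\in(0,D/2)$ with $\psi(\cosh\eta)=1$. The zeros of $1-F^2$ in $\overline{\mc S}$ are the points $\pm\iu\eta+\pi\Z$, and they are simple. Let
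\[
r(z)=\frac{\alpha\,\varphi_G(\sin z)}{1+\varphi_G(\sin z)^2},
\]
with the real constant $\alpha$ chosen so that $r(\iu\eta)=\iu$. The map $\zeta\mapsto\zeta/(1+\zeta^2)$ is odd and univalent in the unit disc, and real or infinite on the circle. Therefore $r$ is real or infinite on $\partial\mc S$, and $1+r^2$ has the same zeros as $1-F^2$, again simple.

The quotient $(1-F^2)/(1+r^2)$ is thus bounded, holomorphic and zero-free in $\mc S$. It is positive on $\R$, where $|F|\le s(R,G)<1$. Let $p$ be its square root that is positive on $\R$, and put $q=pr$. Then
\[
F^2+p^2+q^2=1,
\]
so $q$ is bounded too. The functions $F,p$ are even and $q$ is odd. A shift by $\pi$ preserves $p$ and reverses the signs of $F$ and $q$. Also $p(0)=\cos2\theta_*$. Almost everywhere on $\partial\mc S$, where $r$ is real,
\begin{equation}\label{eq:frob}
2\big(|F|^2+|p|^2+|q|^2\big)=2|F|^2+2|1-F^2|=R+R^{-1}.
\end{equation}
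The last equality follows by squaring the equation $|1-F|+|1+F|=R^{1/2}+R^{-1/2}$ of the ellipse.

\emph{Step 2: the reflection.} Let $\Sigma=F+(p+\iu q)\Pi$. On the pair $(f(t),f(t+\pi))$ it acts by the matrix
\[
\begin{pmatrix}F&p+\iu q\\p-\iu q&-F\end{pmatrix}.
\]
Hence $\Sigma$ is a self-adjoint involution. It commutes with $f\mapsto\overline{f(-\,\cdot)}$, so it is real in the basis $(e_j)$. On $\partial\mc S$ the displayed matrix has determinant $-1$ and, by \eqref{eq:frob}, squared Frobenius norm $R+R^{-1}$. Its singular values there are $R^{\pm1/2}$. By \eqref{eq:mult} we obtain $R^{-1}A\le\Sigma A\Sigma\le RA$. The form sum
\[
B=\tfrac12(1-K^2)(A+\Sigma A\Sigma)
\]
therefore satisfies $(1-K)A\le B\le(1+K)A$, and it commutes with $\Sigma$.

\emph{Step 3: the angle.} Let $\Delta=\{G^j:j\text{ even}\}$ and define $P,Q$ as in Proposition~\ref{prp:sin2}. Then $P=(1+\Pi)/2$. For $Q'=(1+\Sigma)/2$ the matrix representation gives
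\[
\|P-Q'\|=\max_\R\sqrt{(1-p)/2}\in\big[\sin\theta_*,\,2^{-1/2}\big).
\]
Proposition~\ref{prp:sin2} gives $\|P-Q\|<2^{-1/2}$. The projections $Q$ and $Q'$ commute. If they were different, some unit vector $f$ would lie in the range of one and the kernel of the other. It would satisfy both $\|Pf\|^2<1/2$ and $\|P^\perp f\|^2<1/2$, which is impossible. So $Q=Q'$ and $\theta(P,Q)\ge\theta_*$.

\emph{Step 4: truncation.} We have $B=\mc B(X)$ with $X$ real and $\|X\|\le K$. Let $X_n=\chi_nX\chi_n$ and $Q^{(n)}=1_{I\cdot\Delta}(\mc B(X_n))$. The positive spectra of all these operators lie in the disjoint intervals $I\cdot G^j$. By Lemma~\ref{lmm:conv} the spectral projection of each interval converges in norm, so $Q^{(n)}\to Q$ strongly. Hence $\liminf_n\theta(P,Q^{(n)})\ge\theta_*$. Since $Q^{(n)}=P$ on $H_n^\perp$, the matrix families $A^{1/2}(1+yX_n)A^{1/2}$ on $H_n$ approach the bound at $y=1$.
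\end{proof}

\section{Breakdown for isolated eigenspaces}\label{sec:isolated}

We return to the hypothesis of \cite{GHL}. Let $\ell_*(\delta)$ be the infimum of the sizes of admissible families that have an eigenspace which is isolated with parameter $\delta$ and whose canonical basis breaks down at some $y\in\Gamma$. Theorem~\ref{thm:uniform} gives a lower bound for $\ell_*(\delta)$. For $\delta\ge1$, however, no eigenvalue outside the cluster can lie below its top, so only the spaces $U_S$ can be isolated. We shall see that for large $\delta$ this doubles the threshold. Both the example and the bound require different arguments.

\subsection{A rotating ground state}

The lowest eigenvector of a $2\times2$ pencil with simple eigenvalues never turns by a right angle. It can be made to turn almost uniformly by adding variables that carry energy but almost no mass. Eliminating them produces parallel sums in the sense of \cite{AD}.

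\begin{prp}\label{prp:ground}
If $\ell\artanh\big((1+\delta)^{-1/2}\big)>\pi^2/4$, there is an admissible matrix family of size $\ell$ for which $U_1$ is isolated with parameter $\delta$ and the canonical vector vanishes at some $y$.
\end{prp}

\begin{proof}
Choose $G>1+\delta$ such that $x=\frac2\pi\artanh G^{-1/2}$ satisfies $x\ell>\pi/2$. Note that $\sech\pi x=\frac{G-1}{G+1}$. With $a(t)=(-\sin xt,\cos xt)^T$ put
\[
M(\tau)=\frac{G+1}\pi\int_\R\frac{a(t)a(t)^T}{\cosh(\tau-t)}\,dt
=\frac{G+1}2-\frac{G-1}2\begin{pmatrix}\cos2x\tau&\sin2x\tau\\\sin2x\tau&-\cos2x\tau\end{pmatrix}.
\]
Here we used $\int e^{\iu\xi t}\sech t\,dt=\pi\sech(\pi\xi/2)$. The eigenvalues of $M(\tau)$ are $1$ and $G$, and the first eigenvector is $(\cos x\tau,\sin x\tau)^T$.

Approximate $M$ uniformly on $[-\ell,\ell]$ by a Riemann sum $\tilde M(\tau)=\sum_{k=1}^n a_ka_k^T\sech(\tau-t_k)$. On $\R^2\times\R^n$ define the pencil
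\[
c(\tau;(v,w))=\frac12\sum_{k=1}^n\Big[e^{\tau-t_k}(a_k^Tv+w_k)^2+e^{t_k-\tau}(a_k^Tv-w_k)^2\Big]
\]
and the norm $\|(v,w)\|_H^2=|v|^2+\epsilon|w|^2$. Minimizing over $w$ gives $v^T\tilde M(\tau)v$. So the matrix of $c(\tau)$ is positive definite, and the leading $2\times2$ block of its inverse is $\tilde M(\tau)^{-1}$. In the orthonormal coordinates $(v,\sqrt\epsilon\,w)$, the inverse operator therefore tends to $\tilde M(\tau)^{-1}\oplus0$ as $\epsilon\to0$, uniformly on $[-\ell,\ell]$.

For a fine Riemann sum and small $\epsilon$ we thus have $\mu_2\ge(1+\delta)\mu_1$ on $[-\ell,\ell]$. A continuous choice of $u_1(\tau)$ makes $(u_1(\tau),u_1(0))_H$ uniformly close to $\cos x\tau$. Since $x\ell>\pi/2$, this inner product changes sign.
\end{proof}

\subsection{A bound for the lowest eigenspaces}

The example turns at a speed of about $\frac2\pi G^{-1/2}$ for large $G$, whereas $C(G)\sim\frac4\pi G^{-1/2}$. The next estimate shows that the smaller speed is the correct one for every $U_S$. It uses the separation on a whole interval at once.

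\begin{prp}\label{prp:lowest}
Let $c$ be a pencil with $c_+$ and $c_-$ coercive, and let $\mu_{S+1}(\tau)\ge G\mu_S(\tau)$ on $[0,L]$, where $G>1$. Suppose that the angle between $U_S(0)$ and $U_S(\tau)$ is at most $\vartheta\in(0,\pi/2)$ on $[0,L]$, with equality at $\tau=L$. Then
\[
(\cos^2\vartheta-G^{-1})\tan\vartheta\le\Big(\frac{2L}\pi+2\Big)G^{-1/2}.
\]
\end{prp}

\begin{proof}
Write $U=U_S(0)$ and $W=V\cap U^\perp$. Choose a principal vector $x=e+f\tan\vartheta\in U_S(L)$, where $e\in U$ and $f\in U^\perp$ have norm one in $H$. Let $v_\tau$ minimize $c(\tau)$ over $e+W$, and let $z_\tau\in W$ solve $c(\tau;z_\tau,w)=(f,w)_H$ for all $w\in W$. Put
\[
\beta(\tau)=c(\tau;v_\tau),\qquad\gamma(\tau)=c(\tau;z_\tau)=(f,z_\tau)_H .
\]

\emph{Step 1: consequences of the separation.} Let $0\le\tau\le L$. The set $e+W$ contains a vector of $U_S(\tau)$ of norm at most $1/\cos\vartheta$. Also $c(\tau;w)\ge\mu_{S+1}(\tau)\cos^2\vartheta\,\|w\|_H^2$ on $W$. Hence
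\begin{equation}\label{eq:bg}
\beta(\tau)\le\frac{\mu_S(\tau)}{\cos^2\vartheta},\qquad\gamma(\tau)\le\|z_\tau\|_H\le\frac1{\mu_{S+1}(\tau)\cos^2\vartheta}.
\end{equation}
Since $x-v_L\in W$ and $c(L;z_L,v_L)=0$, we have $(f,x-v_L)_H=c(L;z_L,x)$. The component of $z_L$ in $U_S(L)$ has norm at most $\|z_L\|_H\sin\vartheta$. Therefore
\begin{equation}\label{eq:tan}
\tan\vartheta-(f,v_L)_H\le\mu_S(L)\|x\|_H\|z_L\|_H\sin\vartheta\le\frac{\tan\vartheta}{G\cos^2\vartheta}.
\end{equation}

\emph{Step 2: a spectral representation.} Give $W$ the inner product $\langle\cdot,\cdot\rangle=c(0)$, and note that $c(0;e,w)=0$ on $W$. Let the operator $Z$ represent $c_+-c_-$ on $W$. Coercivity of $c_\pm$ gives $\|Z\|<1$. Let $p,q\in W$ represent the functionals $(c_+-c_-)(e,\cdot)$ and $(f,\cdot)_H$. With $Z_\tau=\cosh\tau+Z\sinh\tau$ we find
\[
v_\tau=e-\sinh\tau\,Z_\tau^{-1}p,\qquad z_\tau=Z_\tau^{-1}q,\qquad\beta(\tau)=c(\tau;e)-\sinh^2\tau\,\langle Z_\tau^{-1}p,p\rangle .
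\]
Nonnegativity of $c_\pm$ on $e+W$ gives $2c_\pm(e)\ge\langle(1\pm Z)^{-1}p,p\rangle$. Consequently
\[
\beta(\tau)\ge\Big\langle\Big(\frac{\cosh\tau-Z\sinh\tau}{1-Z^2}-\frac{\sinh^2\tau}{Z_\tau}\Big)p,p\Big\rangle=\big\langle(1-Z^2)^{-1}Z_\tau^{-1}p,p\big\rangle .
\]
Write $Z=-\int\tanh t\,dE(t)$. Then $Z_\tau$ corresponds to the function $\cosh(\tau-t)/\cosh t$, and $1-Z^2$ to $\sech^2t$. Let $d\nu=\cosh^2t\,|d\langle E(t)p,q\rangle|$. The Cauchy--Schwarz inequality and \eqref{eq:bg} give
\begin{equation}\label{eq:nu}
\int\sech(\tau-t)\,d\nu(t)\le\sqrt{\beta(\tau)\gamma(\tau)}\le\frac{G^{-1/2}}{\cos^2\vartheta},\qquad0\le\tau\le L .
\end{equation}
Moreover $(f,v_L)_H=-\sinh L\,\langle Z_L^{-1}p,q\rangle$, so
\[
|(f,v_L)_H|\le\int\frac{\sinh L}{\cosh t\cosh(L-t)}\,d\nu(t)=\int\big(\tanh t+\tanh(L-t)\big)\,d\nu(t).
\]

\emph{Step 3: comparison of the kernels.} For $|\alpha|\le\pi/2$ we have $\sin\alpha-2\alpha/\pi\le\cos\alpha$. Indeed, the left side is nonpositive for $\alpha\le0$, and is at most $1-2\alpha/\pi\le\cos\alpha$ for $\alpha\ge0$. Take $\alpha=\int_0^t\sech$, for which $\sin\alpha=\tanh t$ and $\cos\alpha=\sech t$. Doing the same with $L-t$ and adding, we obtain
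\[
\tanh t+\tanh(L-t)\le\frac2\pi\int_0^L\sech(\tau-t)\,d\tau+\sech t+\sech(L-t).
\]
By \eqref{eq:nu}, $|(f,v_L)_H|\le(2L/\pi+2)G^{-1/2}/\cos^2\vartheta$. Inserting this in \eqref{eq:tan} proves the claim.
\end{proof}

\subsection{The threshold}

\begin{thm}\label{thm:threshold}
For every $\delta>0$,
\[
\log(1+\delta)\le\frac{\pi}{2C(1+\delta)}\le\ell_*(\delta)\le\frac{\pi^2}{4\artanh\big((1+\delta)^{-1/2}\big)} .
\]
Moreover,
\[
\ell_*(\delta)=(1+o(1))\,\delta\quad(\delta\to0),\qquad\ell_*(\delta)=\frac{\pi^2}4\sqrt\delta+O(\delta^{1/6})\quad(\delta\to\infty).
\]
The formula for $\delta\to\infty$ remains true if only $J=\{1\}$ is allowed.
\end{thm}

\begin{proof}
The inequalities follow from \eqref{eq:Cprops}, Theorem~\ref{thm:uniform}(i) and Proposition~\ref{prp:ground}.

\emph{Large $\delta$.} Let $\delta\ge1$ and $G=1+\delta$. The upper bound is at most $\frac{\pi^2}4\sqrt G$, and its examples have $J=\{1\}$. For the lower bound, suppose that breakdown occurs for a family of size $\ell$. The eigenspace is some $U_S$. After an arbitrarily small increase of $\ell$, both forms $c_\pm$ of the associated pencil are coercive.

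Fix $n\ge2$ and put $\vartheta=\pi/(2n)$. Let $\tau_0=0$, and let $\tau_{k+1}$ be the first point after $\tau_k$ at which the angle to $U_S(\tau_k)$ equals $\vartheta$. The angle to $U_S(0)$ reaches $\pi/2$ on $[0,\ell]$, so by the triangle inequality $\tau_1,\ldots,\tau_n$ all exist in $[0,\ell]$. Proposition~\ref{prp:lowest} and $\tan\vartheta\le1$ give
\[
\frac2\pi(\tau_{k+1}-\tau_k)\ge\sqrt G\,\sin\vartheta\cos\vartheta-3 .
\]
Summing over $k$ yields $\ell\ge\frac\pi4\sqrt G\,n\sin(\pi/n)-\frac{3\pi}2n$. With $n=\lceil G^{1/6}\rceil$ the right side is $\frac{\pi^2}4\sqrt G-O(G^{1/6})$.

\emph{Small $\delta$.} Only the upper bound remains. Let $0<\varepsilon<1/2$. Apply Lemma~\ref{lmm:trunc} with $D=0$, $\vartheta=\pi/2$, $k_*=\frac12+\varepsilon$ and $k_1=3$. This is allowed because $2\max\phi_{k_*}=\pi k_*$. Fix the resulting $n$ and $k_0$. For small $\delta$ define, on $H_n$,
\[
B(y)=\Lambda+N+(2y-1)k_0T_n,\qquad\Lambda=\frac{1-\varepsilon}\delta-n-3 .
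\]
For $|y|\le1$ the eigenvalues lie within $n+3$ of $\Lambda$ and are at least $1-\varepsilon$ apart. So the eigenspace with even $j$ is isolated with parameter $\delta$, and its canonical basis breaks down at $y=1$. The family is admissible with $K=2k_0/(\Lambda-n-3)$. Hence $\limsup_{\delta\to0}\ell_*(\delta)/\delta\le(1+2\varepsilon)/(1-\varepsilon)$, and $\varepsilon$ was arbitrary.
\end{proof}

\section{Conclusions and future prospects}\label{sec:conclusions}

Isolation makes the canonical vectors of \cite{GHL} analytic, but a further condition is needed for them to span the eigenspace. Under the gap criterion at the reference point their condition number is below $\sqrt2$ for every finite index set, and Theorem~\ref{thm:reference} gives the best bound. If only the isolation parameter $\delta$ is known, the condition $\artanh\|\kappa\|_{\ell^1}<\log(1+\delta)$ suffices and is asymptotically optimal for small $\delta$. For large $\delta$ the threshold grows like $\frac{\pi^2}4\sqrt\delta$. Beyond the threshold there are problems for which even the exact canonical vectors fail to span the eigenspace at some parameter.

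Several questions remain. We have not determined $\ell_*(\delta)$ for intermediate $\delta$, or whether breakdown can occur in the borderline case $C(G)\ell=\pi/2$ of Theorem~\ref{thm:uniform}. The examples for Theorems~\ref{thm:uniform} and~\ref{thm:reference}, and those for small $\delta$, use large interlacing index sets, so better constants may hold for a fixed $J$. Finally, all our examples belong to the abstract class. We do not know whether scalar diffusion operators attain the same bounds.

\begin{thebibliography}{99}\small

\bibitem{Ach} N.~I. Achieser, \emph{Theory of Approximation}, Ungar, New York, 1956.

\bibitem{AM} S.~Albeverio and A.~K. Motovilov, Sharpening the norm bound in the subspace perturbation theory, \emph{Complex Anal. Oper. Theory} 7 (2013), 1389--1416.

\bibitem{AD} W.~N. Anderson and R.~J. Duffin, Series and parallel addition of matrices, \emph{J. Math. Anal. Appl.} 26 (1969), 576--594.

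\bibitem{AS} R.~Andreev and Ch.~Schwab, Sparse tensor approximation of parametric eigenvalue problems, in \emph{Numerical Analysis of Multiscale Problems}, Springer, 2012, 203--241.

\bibitem{BDM} R.~Bhatia, C.~Davis and A.~McIntosh, Perturbation of spectral subspaces and solution of linear operator equations, \emph{Linear Algebra Appl.} 52/53 (1983), 45--67.

\bibitem{DK} C.~Davis and W.~M. Kahan, The rotation of eigenvectors by a perturbation. III, \emph{SIAM J. Numer. Anal.} 7 (1970), 1--46.

\bibitem{DE} J.~D\"olz and D.~Ebert, On uncertainty quantification of eigenvalues and eigenspaces with higher multiplicity, arXiv:2210.09089.

\bibitem{EN} A.~Eremenko and D.~Novikov, Oscillation of Fourier integrals with a spectral gap, \emph{J. Math. Pures Appl.} 83 (2004), 313--365.

\bibitem{GHL} L.~Grubi\v{s}i\'c, H.~Hakula and M.~Laaksonen, Stochastic collocation method for computing eigenspaces of parameter-dependent operators, arXiv:1909.11608.

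\bibitem{GV} L.~Grubi\v{s}i\'c and K.~Veseli\'c, On weakly formulated Sylvester equations and applications, arXiv:math/0507532.

\bibitem{KMM} V.~Kostrykin, K.~A. Makarov and A.~K. Motovilov, On a subspace perturbation problem, \emph{Proc. Amer. Math. Soc.} 131 (2003), 3469--3476.

\bibitem{Li} R.-C. Li, A bound on the solution to a structured Sylvester equation with an application to relative perturbation theory, \emph{SIAM J. Matrix Anal. Appl.} 21 (1999), 440--445.

\bibitem{MS} K.~A. Makarov and A.~Seelmann, Metric properties of the set of orthogonal projections and their applications to operator perturbation theory, arXiv:1007.1575.

\bibitem{Neh} Z.~Nehari, \emph{Conformal Mapping}, McGraw-Hill, New York, 1952.

\bibitem{See} A.~Seelmann, On an estimate in the subspace perturbation problem, \emph{J. Anal. Math.} 135 (2018), 313--343.

\end{thebibliography}

\end{document}
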